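Claude

*Autonomous unpublished manuscript*

UDC 519.2

*MATHEMATICS*

# THE BEST RATE OBTAINABLE BY INDEPENDENT RESTARTS OF SIGN STOCHASTIC APPROXIMATION IN HILBERT SPACE

**Abstract.** The search of Vaisbord and Yudin alternates sign stochastic approximation with random jumps that erase its past. We keep its steps $ht^{-1/2-\delta}$ and $ct^{-r}$, draw the directions from a fixed nondegenerate law, and let the moment of a jump depend on the whole history of the current run. The functionals have bounded first and second derivatives and a well-separated global minimum $X^*$. The noise has a bounded density whose shifts have locally bounded $\chi^2$-divergence, as in the Gaussian case. For nondecreasing $g_n$, one rule of jumps can give $P(\|X_n-X^*\|\ge\varepsilon)=O(g_n/n)$ for all these functionals and all $\varepsilon>0$ if and only if $\ln g_n/\ln^\rho n\to\infty$, where $\rho=(1+2\delta-2r)/(1+2\delta+2r)$. If the directions have mean zero, rules monotone in the observed values, including the original one, attain no power rate common to all the functionals.

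**1°.** Let $H\ne\{0\}$ be a real separable Hilbert space, and let $S_\varepsilon(X)$ be the open ball of radius $\varepsilon$ about $X$. Denote by $\mathfrak F$ the class of twice continuously differentiable functionals $f$ such that, for some constants $C,K$ and some point $X^*$,

$$\|\nabla f\|\le C,\qquad \|\nabla^2 f\|\le K,\qquad \inf_{H\setminus S_\varepsilon(X^*)}f>f(X^*)=f^*\quad\text{for all }\varepsilon>0. \tag{1}$$

An observation at $X$ returns $f(X)+y$. The errors $y$ are independent and have a common bounded density $p_1$.

Vaisbord and Yudin <sup>(1)</sup> seek $X^*$ by a local search that a counter with $N$ states interrupts with random jumps. Under additional conditions, their theorem makes the probability of missing $S_\varepsilon(X^*)$ small when first $N$ and then the time $n$ are taken large. It gives no rate, and for fixed $N$ this probability does not tend to zero. They close by suggesting that other rules of jumps may replace the counter, and that the information gathered during the search may speed it up.

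This note determines how much can be gained by changing the rule of jumps. The error probability can be reduced to $n^{-1+o(1)}$, and for regular noise we find exactly which factors $n^{o(1)}$ are possible.

The closest earlier results concern bandit problems. When all observations may be remembered, the number of bad trials has order $\ln n$ for finitely many arms <sup>(2)</sup>. For countably many arms an arbitrarily slowly growing extra factor suffices under suitable conditions <sup>(3,4)</sup>. Our criterion has the same form, on a different scale, and our lower bound adapts the change of measure of <sup>(2)</sup>. Strategies that never return to a discarded arm are studied in <sup>(5,6)</sup>; there the quality of an arm does not change while it is tried. The restart methods of <sup>(7,8)</sup> use exact values and compare different runs with one another. In the scheme of <sup>(1)</sup> nothing survives a jump, so every comparison must be made within one run, which the rule cannot steer. The idea of making up for lack of memory by waiting for rare events appears in <sup>(9)</sup>.

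**2°.** A *run* is a sequence $x_1,x_2,\dots$, in which $x_1$ has a law $\mu$ positive on nonempty open sets and

$$z_t=f(x_t)+y_t,\qquad z'_t=f(x_t+c_t\xi_t)+y'_t,\qquad \sigma_t=\operatorname{sign}(z'_t-z_t),\qquad x_{t+1}=x_t-h_t\sigma_t\xi_t. \tag{2}$$

We call $t$ the *age* of the run. As in <sup>(1)</sup>, with $h,c>0$,

$$h_t=ht^{-a},\qquad c_t=ct^{-r},\qquad a=\tfrac12+\delta,\qquad 0<r<\delta,\qquad \delta+r<\tfrac12<\delta+2r. \tag{3}$$

The $\xi_t$ are independent unit vectors with a fixed law $Q$ that is not concentrated on a proper closed subspace. Laws depending on the current point are considered in 6°.

A *rule of jumps* is a stopping time $T\in\{1,2,\dots,\infty\}$. The decision whether $T=t$ may use $x_1$, all $(\xi_l,z_l,z'_l)$ with $l\le t$, and auxiliary randomization. The search $X_1,X_2,\dots$ is obtained by writing independent copies of $(x_1,\dots,x_T)$ one after another. Put

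$$e_n(f,\varepsilon)=P(\|X_n-X^*\|\ge\varepsilon),\qquad R_n(f,\varepsilon)=\sum_{l\le n}e_l(f,\varepsilon),\qquad \rho=\frac{a-r}{a+r}.$$

By (3), $1/2<\rho<1$. For the lower bound we require that

$$p_1>0,\qquad \sup_{|d|\le D}\int\frac{p_1(y+d)^2}{p_1(y)}\,dy<\infty\quad\text{for every }D. \tag{4}$$

Gaussian, Laplace and logistic errors satisfy (4).

**Theorem 1.** *Assume (4). For any $f\in\mathfrak F$, $\varepsilon>0$, $A>0$ and $\beta<1$ there are finitely many $f_i\in\mathfrak F$, each equal to $f$ outside a ball, and numbers $\varepsilon'>0$, $n_0$, such that for every $n\ge n_0$ and every rule of jumps*

$$R_n(f,\varepsilon)\ge\exp(A\ln^\rho n)\qquad\text{or}\qquad \max_iR_n(f_i,\varepsilon')\ge n^\beta .$$

Thus a rule that achieves some power rate throughout $\mathfrak F$ has $\ln R_n/\ln^\rho n\to\infty$ on every functional of the class, even a convex one.

**Theorem 2.** *For any positive sequence $\omega_n\to\infty$ there is a rule of jumps, not depending on $f$, $\varepsilon$ or $p_1$, such that for every $f\in\mathfrak F$, every $\varepsilon>0$ and all sufficiently large $n$*

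$$e_n(f,\varepsilon)\le n^{-1}\exp(\omega_n\ln^\rho n).$$

**Corollary.** *Assume (4), and let $g_n>0$ be nondecreasing. A rule with $e_n(f,\varepsilon)=O(g_n/n)$ for all $f\in\mathfrak F$ and $\varepsilon>0$ exists if and only if $\ln g_n/\ln^\rho n\to\infty$.*

Sufficiency is Theorem 2. Conversely, such a rule has $R_n=O(g_n\ln n)$ on every functional, so Theorem 1 gives $\liminf\,\ln g_n/\ln^\rho n\ge A$ for every $A$.

The exponent has the following origin. Before a run can be trusted for $n$ steps, it must spend about $\ln n$ steps in each place where a deeper minimum might lie. At age $s$ it crosses a slope in about $s^{a+r}$ steps, and the probability of crossing uphill is about $\exp(-\mathrm{const}\cdot s^{a-r})$. Setting $s^{a+r}=\ln n$ gives $\rho$.

Call a rule *monotone* if $T$ depends only on the auxiliary randomization and $z_1,z_2,\dots$, and is nonincreasing in each $z_t$. The counter of <sup>(1)</sup> is monotone for every $N$.

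**Theorem 3.** *Let $\mathsf E\xi_t=0$. For any $\beta<1$ there are finitely many $f_i\in\mathfrak F$, differing by constants, and a number $n_0$, such that $\max_iR_n(f_i,1)\ge n^\beta$ for every $n\ge n_0$ and every monotone rule.*

**3°.** We begin with the proof of Theorem 1. All the lemmas concern a run continued forever. Write

$$Gv=\mathsf E(v,\xi_t)\xi_t,\qquad [v]^2=(Gv,v),\qquad L=2\sup p_1,\qquad \gamma_t=h_t^2+h_tc_t^2 .$$

The operator $G$ is self-adjoint and injective, so its range is dense. Also $\|G\|\le1$, and $\sum\gamma_t<\infty$ by (3). Let $\mathsf E_t$ denote expectation given everything generated before $\xi_t$.

The density $p_2$ of $y'_t-y_t$ is even, continuous, positive at zero and at most $\sup p_1$. Given the past and $\xi_t$, the mean of $\sigma_t$ is $\psi(d_t)$, where

$$\psi(d)=2\int_0^dp_2,\qquad d_t=f(x_t+c_t\xi_t)-f(x_t),\qquad |d_t-c_t(\nabla f(x_t),\xi_t)|\le \tfrac12Kc_t^2. \tag{5}$$

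We have $|d_t|\le Cc_t$, and there is $\ell>0$ such that $\ell\le\psi(d)/d\le L$ for $0<|d|\le Cc$. Put $b=\ell/4$ and $\lambda=\ell c/h$.

**Lemma 1.** *Let $\chi\in C^2(\mathbb R)$ have $0\le\chi'\le1$ and bounded $\chi''$. Put $V=\chi(f)$ and $W=\chi'(f)[\nabla f]^2$. There is a constant $B$ such that, for all $t$ and $0\le\theta\le\lambda t^{a-r}$,*

$$\mathsf E_t\exp\bigl\{\theta\bigl(V(x_{t+1})-V(x_t)+bh_tc_tW(x_t)-B\gamma_t\bigr)\bigr\}\le1. \tag{6}$$

*Proof.* Put $g=(\nabla f(x_t),\xi_t)$ and $\chi'=\chi'(f(x_t))$. The second derivative of $V$ is bounded, so
$$V(x_{t+1})-V(x_t)\le-h_t\chi'g\sigma_t+O(h_t^2).$$
By (5), $g\psi(d_t)\ge\ell c_tg^2-O(c_t^2)$. A random sign $\sigma$ satisfies Hoeffding's bound $\mathsf Ee^{-u\sigma}\le\exp(-u\mathsf E\sigma+u^2/2)$. Apply it with $u=\theta h_t\chi'g$, using $\theta h_t\le\ell c_t$ and $\chi'^2\le\chi'$. Given the past and $\xi_t$, the mean of $e^{\theta(V(x_{t+1})-V(x_t))}$ is then at most

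$$e^{-w+B\theta\gamma_t},\qquad w=\tfrac12\ell\theta h_tc_t\chi'g^2 .$$

Here $0\le w\le(\ell Cc)^2/2\le1/2$, so $e^{-w}\le1-w/2$. Averaging over $\xi_t$ gives $\mathsf E_te^{-w}\le\exp(-b\theta h_tc_tW(x_t))$. ∎

Take $\chi(u)=u$, keep $\theta=\lambda t^{a-r}$ fixed from age $t$ on, and apply the maximal inequality for nonnegative supermartingales. Whenever $B\sum_{l\ge t}\gamma_l\le\eta$, we obtain, conditionally on any past up to $x_t$,

$$P\Bigl(\exists\,t'>t:\ f(x_{t'})-f(x_t)+b\sum_{t\le l<t'}h_lc_l[\nabla f(x_l)]^2\ge2\eta\Bigr)\le\exp(-\lambda\eta t^{a-r}). \tag{7}$$

**Lemma 2.** *For every $f\in\mathfrak F$ there are disjoint balls $U_+,U_-$ and $\kappa>0$ such that, for all large $\tau$, the probability that a run visits each of the two balls at least $\tau$ times is at most $\exp(-\kappa\tau^\rho)$.*

*Proof.* Restrict $f$ to a line through $X^*$. By (1) and Sard's theorem, this line contains points $u_+,u_-$ on opposite sides of $X^*$ with $f(u_+)=f(u_-)$ and $\nabla f(u_\pm)\ne0$. Choose $\vartheta,g_0>0$ so that the balls $S_{3\vartheta}(u_\pm)$ are disjoint and $[\nabla f]^2\ge g_0$ on them. Put $\eta=bg_0\vartheta/(4LC)$. Let $U_\pm\subset S_\vartheta(u_\pm)$ be balls about $u_\pm$ so small that the oscillation of $f$ on $U_+\cup U_-$ is at most $\eta$. The $\kappa_i$ below are positive constants.

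Consider first late visits. Suppose $x_t\in U_+$, and put $N_t=\lfloor\vartheta/(LCh_tc_t)\rfloor$. The conditional means of the next $N_t$ increments have total length at most $LCh_tc_tN_t\le\vartheta$. The centred increments have norm at most $2h_t$.

Pinelis's inequality (<sup>(10)</sup>, Theorem 3.5) states that a martingale in $H$, starting at zero and having $N$ increments of norm at most $d$, reaches norm $\vartheta$ with probability at most $2\exp(-\vartheta^2/(2Nd^2))$. Hence, except with probability $2\exp(-\kappa_1t^{a-r})$, the run stays in $S_{3\vartheta}(u_+)$ through age $t+N_t$.

Since $N_t\to\infty$ and $N_t=o(t)$, the sum of $h_lc_l$ over these steps tends to $\vartheta/(LC)$. For large $t$ they therefore contribute at least $3\eta$ to the expression in (7). A subsequent visit to $U_-$ then produces the event in (7). The same holds with the balls exchanged. Summing over $t\ge s$, we find that for large $s$

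$$P(\text{both balls are visited at ages}\ge s)\le\exp(-\kappa_2s^{a-r}). \tag{8}$$

Now let $\nu_s$ be the number of visits to $U_+\cup U_-$ before age $s$. Take $\chi=\arctan$, so that $W$ is bounded away from zero on both balls. Multiply the variables in (6) over $t<s$, with $\theta=\theta_t=\lambda t^{a-r}$. Summation by parts gives
$$\Bigl|\sum_{t<s}\theta_t\bigl(V(x_{t+1})-V(x_t)\bigr)\Bigr|\le\pi\theta_s .$$
Moreover $\sum_{t<s}\theta_t\gamma_t=O(\theta_s)$ and $\theta_th_tc_t\ge\lambda hc\,s^{-2r}$. Hence $\mathsf E\exp(\kappa_3s^{-2r}\nu_s)\le\exp(\kappa_4s^{a-r})$. With $\kappa_5=(\kappa_4+1)/\kappa_3$ this yields

$$P(\nu_s\ge\kappa_5s^{a+r})\le\exp(-s^{a-r}). \tag{9}$$

For $s=\lfloor(\tau/\kappa_5)^{1/(a+r)}\rfloor$, the event of the lemma implies one of the events in (8) and (9). ∎

*Proof of Theorem 1.* Let $D=\sup_{U_+\cup U_-}f-f^*+1$, and let $\Gamma\ge2$ bound the supremum in (4). Put $\alpha=(1-\beta)/(4\ln\Gamma)$ and choose an integer $m$ with $\kappa(m\alpha)^\rho\ge2A$. Inside each of $U_\pm$ place $m$ disjoint balls $S_{2\varepsilon'}(u_i)$, with centres on the line through $u_\pm$. For $i=1,\dots,2m$ set

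$$f_i=(1-\phi_i)f+\phi_i\,(f^*-1),\qquad \phi_i(X)=\bigl(1-\|X-u_i\|^2/\varepsilon'^2\bigr)_+^3. \tag{10}$$

Then $f_i(u_i)=f^*-1$ and $f_i-f_i(u_i)\ge1-\phi_i$. So $f_i\in\mathfrak F$, its minimum is at $u_i$, and $|f_i-f|\le D$.

Let $I_n$ be the expected number of runs begun by time $n$. These runs, each cut to length at most $n$, cover the first $n$ moments. Wald's identity gives

$$I_n\,\mathsf E\min(T,n)\ge n. \tag{11}$$

Also $R_n(f,\varepsilon)\ge\mu_0I_n$, where $\mu_0=\mu(H\setminus S_\varepsilon(X^*))>0$.

Suppose that the first inequality of the theorem fails. Put $q=\frac12\mu_0\exp(-A\ln^\rho n)$ and $n'=\lfloor qn\rfloor$. Then $\mathsf E_f\min(T,n)\ge2qn$, whence $P_f(T>n')\ge q$.

By Lemma 2, for large $n$ the probability that all $2m$ small balls are visited at least $\alpha\ln n$ times is at most $\exp(-2A\ln^\rho n)\le q/2$. Hence for some $i$ the event

$$E=\{T>n',\ \text{and fewer than }\alpha\ln n\text{ of }x_1,\dots,x_{n'}\text{ lie in }S_{2\varepsilon'}(u_i)\}$$

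has $P_f(E)\ge q/(4m)$.

Choose $t_*$ so that $c_t\le\varepsilon'$ for $t>t_*$. Let $J$ be the number of observations made in $S_{\varepsilon'}(u_i)$ during the first $n'$ steps. On $E$ we have $J\le2t_*+2\alpha\ln n$.

Let $\Lambda=dP_f/dP_{f_i}$ for these steps. An observation outside $S_{\varepsilon'}(u_i)$ contributes the factor $1$ to $\Lambda$. An observation inside contributes a factor whose conditional second moment under $P_{f_i}$ is at most $\Gamma$. Thus $\mathsf E_{f_i}\Lambda^2\Gamma^{-J}\le1$, and the Cauchy–Schwarz inequality gives

$$P_f(E)^2\le\Gamma^{2t_*}n^{(1-\beta)/2}P_{f_i}(E).$$

Counting the first run alone,

$$R_n(f_i,\varepsilon')\ge(n'-\alpha\ln n)P_{f_i}(E)\ge n^{(1+\beta)/2-o(1)},$$

where $o(1)$ does not depend on the rule. This exceeds $n^\beta$ for large $n$. ∎

**4°.** For Theorem 2 we show that a run makes any prescribed tour with a probability of the order allowed by Lemma 2. The changed drift and the reversed gradient path used below are devices of large deviation theory <sup>(11)</sup>. Here the estimate must be uniform in $f$, and in infinite dimension $G$ has no bounded inverse.

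**Lemma 3.** *Fix an integer $j\ge1$, points $u_1,\dots,u_{j+1}$ and $\eta>0$. There are $A$ and $k_0$, and for each integer $k\ge k_0$ an age $s'\in[k,k^2]$, with the following property. Whenever $C$, $K$, $\|X^*\|$ and $\sup p_1$ are at most $j$, the probability is at least $\exp(-Ak^\rho)$ that the run visits each $S_\eta(u_i)$, $i\le j$, at least $jk$ times by age $s'$, and that $x_{s'}\in S_\eta(u_{j+1})$.*

*Proof.* All constants in this proof are uniform over the indicated $f$ and $p_1$. Fix $t_1$ so that $2j^2c_{t_1}\le1/2$ and $\sum_{t\ge t_1}h_t^2\le\eta^2/16$. Then $|\psi(d_t)|\le1/2$ for $t\ge t_1$.

The laws $\mu$ and $Q$ are tight, and $x_{t_1}=x_1\pm h_1\xi_1\pm\dots\pm h_{t_1-1}\xi_{t_1-1}$. So there is a compact set $\mathcal K$, independent of $f$ and $p_1$, with $P(x_{t_1}\in\mathcal K)\ge3/4$. The range of $G$ is dense. For $x_{t_1}\in\mathcal K$ we can therefore choose vectors $w_1,\dots,w_{j+1}$, measurably and from a fixed finite set, with

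$$\|x_{t_1}+Gw_i-u_i\|<\eta/2 .$$

Put $w_0=0$ and
$$s=\lceil k^{1/(a+r)}\rceil,\qquad t_2=\lceil\sqrt s\,\rceil,\qquad s'=s+(j+1)^2k .$$
For large $k$ we have $t_1\le t_2<s$ and $k\le s'\le2s\le k^2$.

Define a new law $\tilde P$ of $x_1$ and $(\xi_t,\sigma_t)_{t<s'}$. It differs from $P$ only when $x_{t_1}\in\mathcal K$, and only in the conditional means of the signs at ages $t\ge t_1$. These means become $-c_t(v_t,\xi_t)$, with $v_t$ as follows.

a) For $t_1\le t<t_2$, put $v_t=0$.

b) For $t_2\le t<s$, the run follows a gradient path and then retraces it. Let $\tau_t=\sum_{t_2\le l<t}h_lc_l$, and define
$$\Phi'=-G\nabla f(\Phi),\qquad \Phi(0)=x_{t_2},\qquad \Phi_1(\tau)=\Phi(\min(\tau,\tau_s-\tau)).$$
Then $\Phi_1'=Gv(\tau)$, where $v(\tau)=\mp\nabla f(\Phi_1(\tau))$ on the two halves of $[0,\tau_s]$. Let $v_t$ be the average of $v$ over $[\tau_t,\tau_{t+1}]$.

c) Divide the ages $s\le t<s'$ into $j+1$ blocks of length $(j+1)k$. On the first $k$ steps of block $i$, put $v_t=(w_i-w_{i-1})/\sum h_lc_l$, the sum being taken over these $k$ steps. On the rest of the block put $v_t=0$.

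The denominators in c) are at least $khc(2s)^{-a-r}$, which is bounded away from zero. So all $v_t$ are bounded, and the prescribed means lie in $[-1,1]$ for large $k$.

Under $\tilde P$, given $x_{t_1}\in\mathcal K$,

$$x_t=x_{t_1}+\sum_{t_1\le l<t}h_lc_lGv_l+M_t ,$$

where $M_t$ is a martingale whose increments have mean square at most $h_t^2$. The terms of the sum coming from b) add up to zero. By Doob's inequality, $\sup\|M_t\|<\eta/2$ with probability at least $3/4$, and in that case the event $E$ of the lemma occurs. Hence $\tilde P(E)\ge1/2$.

We next bound the relative entropy $\mathcal H$ of $\tilde P$ with respect to $P$. For signs with means $\tilde m$ and $m$, where $|m|\le1/2$, the relative entropy is at most $(\tilde m-m)^2/(1-m^2)\le3(\tilde m^2+m^2)$. By the chain rule and (5),

$$\mathcal H=O\Bigl(\sum_{t_1\le t<s'}c_t^2\,\tilde{\mathsf E}\bigl([v_t]^2+[\nabla f(x_t)]^2+c_t^2\bigr)\Bigr),$$

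where $\tilde{\mathsf E}$ is conditional on $x_{t_1}\in\mathcal K$. Stage a) contributes $O(\sqrt s)$ and stage c) contributes $O(ks^{-2r})$. Both are $O(s^{a-r})$.

In stage b), $x_t-\Phi_1(\tau_t)=M_t-M_{t_2}$ has mean square $O(t_2^{-2\delta})=O(s^{-\delta})$. On $[\tau_t,\tau_{t+1}]$ the path $\Phi_1$ moves by at most $jh_tc_t=O(c_t)$. Use Jensen's inequality for $v_t$ and the Lipschitz property of $\nabla f$. The term of age $t$ is then

$$O\Bigl(\frac{c_t}{h_t}\,\tilde{\mathsf E}\int_{\tau_t}^{\tau_{t+1}}[\nabla f(\Phi_1)]^2\,d\tau+c_t^2s^{-\delta}+c_t^4\Bigr).$$

Since $\frac d{d\tau}f(\Phi)=-[\nabla f(\Phi)]^2$, the integrals add up to at most $2(f(x_{t_2})-f^*)\le2j\|x_{t_2}-X^*\|$, whose mean is bounded. Stage b) therefore contributes
$$O(s^{a-r}+s^{1-2r-\delta}+s^{1-4r}).$$
By (3), the last two exponents are less than $1-3r$, and $1-3r<a-r$.

Thus $\mathcal H=O(s^{a-r})=O(k^\rho)$. It remains to apply the entropy inequality $\tilde P(E)\ln(1/P(E))\le\mathcal H+\ln2$. ∎

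*Proof of Theorem 2.* Fix a dense sequence $u_1,u_2,\dots$ in $H$. Let $A_j,k_j$ be constants of Lemma 3 for $\eta=j^{-2}$ and the points $u_1,\dots,u_j$, valid whichever of these points is also taken as the last point of the tour. Put

$$\Omega_k=\min\Bigl(\ln k,\ \inf_{n>2^{k-1}}\sqrt{\omega_n}\Bigr).$$

Let $j=j(k)$ be the largest $j\le\Omega_k$ with $A_j\le\Omega_k$ and $k_j\le k$, or $1$ if there is none. Then $j(k)\to\infty$. Let $p(z)=1/(1+e^{-z})$.

**The rule.** At the start of a run draw $k\ge1$ with probability proportional to $k^{-6}$, and make $2k^2$ steps. For $i\le j$, let $Z_i$ be the average of $p(z_t)$ over the first $jk$ visits to $S_{j^{-2}}(u_i)$, provided these occur by age $k^2$. Let $Z_0$ be the average of $p(z_t)$ over $k^2<t\le2k^2$. The run is *accepted* if all the $Z_i$ are defined and

$$Z_0\le\min_{1\le i\le j}Z_i+5/j .$$

If it is not accepted, $T=2k^2$. If it is accepted, $T=2k^2+Y$, where $Y$ is drawn independently with $P(Y\ge l)=(1-2^{-k})^l$, $l=0,1,\dots$.

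The function $\bar p(u)=\mathsf Ep(u+y)$ is strictly increasing and 1-Lipschitz. Whether an age enters an average is decided before $z_t$ is observed. Given $k$, the Azuma–Hoeffding inequality therefore shows that the probability that some defined $Z_i$, $0\le i\le j$, differs by $\zeta$ or more from the corresponding average of $\bar p(f(x_t))$ is at most

$$2(j+1)\exp(-2jk\zeta^2). \tag{12}$$

From now on $f$, $p_1$ and $\varepsilon$ are fixed, and constants may depend on them.

*Acceptance is not too rare.* Let $u$ minimize $f$ among $u_1,\dots,u_j$. For large $k$ Lemma 3 applies, so the tour ending near $u$ has probability at least $\exp(-\Omega_kk^\rho)$.

We have $s'\ge k$ and $j\le\ln k$, and the tails of $\sum\gamma_t$ decrease as a power. So for large $k$ we may use (7) with $t=s'$ and $\eta=1/(2j)$. With conditional probability at least $1/2$,
$$f(x_t)\le f(x_{s'})+1/j\le f(u)+2/j\qquad\text{for all }t\ge s'.$$
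On each of the $j$ balls, $f\ge f(u)-1/j$. Such a run is accepted unless the event in (12) occurs with $\zeta=1/j$. As $\rho<1$ and $j,\Omega_k\le\ln k$, for large $k$

$$P(\text{accepted}\mid k)\ge\tfrac12e^{-\Omega_kk^\rho}-2(j+1)e^{-2k/j}\ge\tfrac14e^{-\Omega_kk^\rho}. \tag{13}$$

*Mistaken acceptance is much rarer.* Choose $\Delta>0$ with $f\ge f^*+3\Delta$ outside $S_\varepsilon(X^*)$, and put $3\zeta=\bar p(f^*+2\Delta)-\bar p(f^*+\Delta)$. For large $k$ we have $5/j<\zeta$, and $f<f^*+\Delta$ on one of the $j$ balls.

Suppose that $x_{t'}\notin S_\varepsilon(X^*)$ for some $t'>2k^2$. Apply (7) with $\eta=\Delta/2$ at each age $t\in(k^2,2k^2]$. Outside an event of probability at most $k^2\exp(-\frac12\lambda\Delta k^{2(a-r)})$, we then have $f(x_t)\ge f^*+2\Delta$ at all these ages. In that case acceptance implies the event in (12). Since $2(a-r)>1$ and $j(k)\to\infty$,

$$P\bigl(\text{accepted, and }x_{t'}\notin S_\varepsilon(X^*)\text{ for some }t'>2k^2\bigm| k\bigr)=O(8^{-k}).$$

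Put $b_t=P(T\ge t,\ x_t\notin S_\varepsilon(X^*))$. Given $k$, the variable $Y$ is independent of the run and has second moment $O(4^k)$. Hence

$$\sum_t t\,b_t\le\mathrm{const}\sum_kk^{-6}\bigl(k^4+8^{-k}4^k\bigr)<\infty. \tag{14}$$

*Passage to the search.* We have $P(T=t)=O(1/t)$. Indeed, $P(2k^2\ge t/2)=O(1/t)$ by Markov's inequality, and $P(Y=l\mid k)\le1/(l+1)$ because these probabilities decrease in $l$.

Let $\pi_n$ be the probability that some run ends at time $n$, and let $\pi_0=1$. If $i$ lengths add up to $n$, then one is at least $n/i$ and the others are at most $n$. Conditioning on the others gives

$$\pi_n\le\sum_{i\ge1}i\cdot O(i/n)\,P(T\le n)^{i-1}=O\bigl(n^{-1}P(T>n)^{-3}\bigr).$$

Now $e_n=\sum_{t\le n}\pi_{n-t}b_t$. For $t\le n/2$ use the last estimate and $\sum b_t<\infty$. The terms with $t>n/2$ total $O(1/n)$ by (14). Thus $e_n=O(n^{-1}P(T>n)^{-3})$.

Finally, take $k=\lceil\log_2n\rceil$. Then $P(Y\ge n\mid k)\ge1/4$, and (13) gives $P(T>n)\ge\mathrm{const}\cdot k^{-6}e^{-\Omega_kk^\rho}$. Therefore

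$$e_n=O\bigl(n^{-1}k^{18}\exp(3\sqrt{\omega_n}\,k^\rho)\bigr),$$

which is less than the asserted bound for large $n$. ∎

**5°.** We turn to the proof of Theorem 3. Apply (10) to $\sqrt{1+\|X\|^2}-1$, using a ball outside $S_2(0)$, and multiply by a small positive constant. This gives a functional $F\in\mathfrak F$ with $C,K\le1$. Put $f(X)=sF(X/s)$ with $s>\max(1,h)$. Then again $C,K\le1$, and $\|X^*\|\ge2s$. Moreover $f(0)=0$, $f\ge0$ on $S_{2s}(0)$, and $f\ge\mathrm{const}\cdot s$ for $s\le\|X\|<2s$.

Condition on the auxiliary randomization and on the whole sequence $(y_t)$. Given also the past and $\xi_t$, the mean of $\sigma_t$ is $\psi_1(d_t-y_t)$. Here $\psi_1(d)=\mathsf E\operatorname{sign}(d+y'_t)$ is nondecreasing and $L$-Lipschitz. For $g=(\nabla f(x_t),\xi_t)$, (5) gives

$$g\,\psi_1(d_t-y_t)\ge g\,\psi_1(c_tg-y_t)-Lc_t^2\ge g\,\psi_1(-y_t)-Lc_t^2 .$$

As $g$ has conditional mean zero, $f(x_t)+(L+1)\sum_{l\ge t}\gamma_l$ is a supermartingale. If the run starts in $S_s(0)$, it is nonnegative up to and including the first exit from this ball.

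Fix $s$ large. By the maximal inequality, a run starting in $S_s(0)\cap\{f<1\}$ never leaves $S_s(0)$ with probability at least $1/2$. So the conditional probability that the whole run lies in $S_s(0)$ is at least some $\mu_1>0$, whatever the sequence $(y_t)$.

Let $\Delta=\sup_{S_s(0)}f-f^*$ and $f_i=f+i\Delta$ for $0\le i<m$. Adding a constant does not change the path (2). For $0\le i\le m$, let $M_i\in[1,n]$ be the mean of $\min(T,n)$ when the rule receives the sequence $f^*+i\Delta+y_t$.

Under $f_i$ every run has $z_t\ge f^*+i\Delta+y_t$. By monotonicity and (11), $I_n\ge n/M_i$. A run confined to $S_s(0)$ has $z_t\le f^*+(i+1)\Delta+y_t$ and stays outside $S_1(X^*)$. So a run spends on average at least $\mu_1M_{i+1}$ of its first $n$ steps outside $S_1(X^*)$, and

$$R_{2n}(f_i,1)\ge\mu_1nM_{i+1}/M_i .$$

The product of the $m$ ratios $M_{i+1}/M_i$ is at least $1/n$, so one of them is at least $n^{-1/m}$. Since $R_n$ is nondecreasing in $n$, it suffices to take $1/m<1-\beta$. ∎

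**6°.** Two further conditions on $f$ are imposed in <sup>(1)</sup>. One concerns its behaviour at infinity, and the other bounds $\|\nabla f\|$ from below away from the stationary points. It is also required there that $\xi_t$ have, with a fixed positive probability, a component of fixed size along the gradient. These assumptions do not remove the lower bound of Theorem 1.

In finite dimension take $Q$ uniform on the sphere. If $f$ satisfies the conditions of <sup>(1)</sup>, so do the functionals (10), since they differ from $f$ only on a bounded set.

In infinite dimension take $f=\sqrt{1+\|X\|^2}$, and let the unit vector $e$ span the line of Lemma 2. Then $f$ and all the $f_i$ depend only on $(X,e)$ and $\|X\|$, so the conditions on the functional reduce to the planar case. Let $\xi_t$ be uniformly distributed on $\pm e$ and the two unit vectors along $x_t-(x_t,e)e$; on the line itself use only $\pm e$. The gradients of $f$ and the $f_i$ lie in the span of these vectors, so this one law satisfies the condition on directions for all of them. The argument of 3° is unchanged. It needs only that the law of $\xi_t$ given $x_t$ be the same for $f$ and the $f_i$, and that $\mathsf E_t(\nabla f(x_t),\xi_t)^2$ be bounded away from zero near $u_\pm$.

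Theorem 2, for a fixed nondegenerate $Q$, uses none of these additional conditions. Nor does it use the positivity of $\mu$, so all jumps may lead to the same point. Its rule does see the positions $x_t$, and needs unbounded memory within a run. The constants of Lemma 3 may be very large. The rule shows that Theorem 1 is sharp and is not proposed for computation.

### CITED LITERATURE

<sup>1</sup> E. M. Vaisbord, D. B. Yudin, Stochastic approximation for multiextremal problems in Hilbert space, *Dokl. AN SSSR* (1968); translation: SovietRxiv, ru-196801.05633.

<sup>2</sup> T. L. Lai, H. Robbins, *Adv. Appl. Math.*, **6**, 4 (1985).

<sup>3</sup> T. L. Lai, S. Yakowitz, *IEEE Trans. Automat. Control*, **40**, 1199 (1995).

<sup>4</sup> R. Kleinberg, A. Slivkins, Sharp dichotomies for regret minimization in metric spaces, *Proc. SODA* (2010).

<sup>5</sup> S. J. Herschkorn, E. Peköz, S. M. Ross, *Probab. Engrg. Inform. Sci.*, **10**, 21 (1996).

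<sup>6</sup> D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, L. A. Shepp, *Ann. Statist.*, **25**, 2103 (1997).

<sup>7</sup> A. György, L. Kocsis, *J. Artificial Intelligence Res.*, **41**, 407 (2011).

<sup>8</sup> I. Kontoyiannis, S. Meyn, arXiv:2609.06196 (2026).

<sup>9</sup> T. M. Cover, *Ann. Math. Statist.*, **40**, 828 (1969).

<sup>10</sup> I. Pinelis, *Ann. Probab.*, **22**, 1679 (1994).

<sup>11</sup> M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.
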